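# A Short Convergence Proof for Burer's Algorithm in the Space of Partial Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer [2] proposed a primal-dual path-following algorithm for semidefinite programs whose $n\times n$ data matrices lie in a chordal sparsity pattern. He showed that, from a strictly feasible point in a neighborhood of the central path and with suitable parameters, it reduces the duality gap by a factor $\varepsilon$ in $\mathcal O(n\log(\varepsilon^{-1}))$ iterations. We give a short proof of this theorem for its entire range of parameters. The second-order analysis of the original proof is replaced by one inequality for the diagonal entries of Cholesky factors, which follows from the Cauchy–Schwarz inequality. Under the same hypotheses, the proof permits a longer step, with which the same direction and neighborhood yield a bound of $\mathcal O(\sqrt n\log(\varepsilon^{-1}))$ iterations.

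**Keywords:** Semidefinite programming, matrix completion, Cholesky factorization, iteration complexity.

## 1 Introduction

In a semidefinite programming (SDP) problem with sparse data, the dual slack $S$ inherits the sparsity, while the primal variable $X$ usually does not. Fukuda et al. [4] observed that it suffices to store the entries of $X$ in a chordal pattern and to recover the others, when needed, by maximum-determinant completion. Burer [2] built a path-following algorithm on this representation. He writes the central path as $L=\sqrt\nu\,V$, where $L$ and $V$ are the sparse Cholesky factors of $S$ and of the inverse of the completion, and applies Newton's method. His main result, Theorem 4.9 of [2], bounds the number of iterations by $\mathcal O(n\log(\varepsilon^{-1}))$ for a strictly feasible start near the central path.

Several other methods are closely related. Srijuntongsiri and Vavasis [8] implement a potential-reduction method with partial matrices. Andersen et al. [1] show how to evaluate barriers for the sparse cone and its dual, so that general nonsymmetric conic algorithms can be applied. One such algorithm, due to Papp and Varga [7], has a short analysis and an iteration bound proportional to the square root of the barrier parameter, but its direction and neighborhood differ from Burer's. Chua [3] uses Cholesky-based directions in a target-following framework for SDP and obtains bounds parallel to those for linear programming. For Burer's theorem itself, the only proof we know is the original one.

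The difficult part of that proof is to show that a step stays in the neighborhood, which amounts to a lower bound on $\mathrm{tr}(V^{-1}L)$ at the new point. Burer extends the map $V^{-1}L$ to dense matrices and computes its second derivative. He then proves that its trace is strictly concave in the primal variable and is maximized, among all completions, by the maximum-determinant one. Finally, he estimates an integral Taylor remainder with perturbation bounds of Monteiro and Tsuchiya [6]. (See Proposition 3.2, Theorem 3.3, and Propositions 3.7 and 4.7 of [2].)

We replace these steps with Lemma 3.2, which bounds each diagonal entry of the new $V^{-1}L$ by two applications of the Cauchy–Schwarz inequality. The errors in these $n$ bounds add up to at most a constant times the squared length of the scaled step. In [2], the trace of the remainder is instead bounded by $\sqrt n$ times its Frobenius norm, so the shorter argument also saves a factor of $\sqrt n$. In addition, we need no separate proof that the Newton system is nonsingular (Lemma 2.8 through Theorem 2.10 of [2]), because this follows from the bound on the size of the direction.

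The rest of the argument follows ideas from [2], all of which are proved again here. They are the trace form of the neighborhood (Proposition 3.1 there), the use of orthogonality to bound the direction (Propositions 3.5 and 4.3), the first-order estimates (Lemma 4.5 and Proposition 4.6), and the formula for the columns of $V$ (Proposition 5.2). We quote only the two classical facts needed to define the algorithm. Theorem 4.4 states Burer's result together with the improved bound.

### 1.1 Notation and terminology

We write $\mathcal S^n$ and $\mathcal S^n_{++}$ for the symmetric and the symmetric positive definite $n\times n$ matrices, and $M\preceq N$ when $N-M$ is positive semidefinite. The inner product $M\bullet N=\mathrm{tr}(M^TN)$ induces the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|$ is the spectral norm. The inequalities $\|M\|\le\|M\|_F$ and $\|MN\|_F\le\min\{\|M\|\,\|N\|_F,\ \|M\|_F\|N\|\}$ are used without comment. The $j$-th coordinate vector is $e_j$, and $\mathrm{chol}(M)$ is the lower triangular Cholesky factor of $M\in\mathcal S^n_{++}$, with positive diagonal.

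## 2 The Partial SDP Problem

This section sets up the problem and the neighborhood as in [2].

### 2.1 Completions and Cholesky factors

Let $F\subseteq\{1,\dots,n\}^2$ be a symmetric pattern containing the diagonal. We assume that $F$ is chordal with perfect elimination ordering $(1,\dots,n)$. This means that each set
$$K_j\equiv\{i\ge j:(i,j)\in F\}$$
satisfies $K_j\times K_j\subseteq F$. Let $\mathcal S^F$ and $\mathcal L^F$ be the spaces of symmetric and of lower triangular matrices that vanish outside $F$, and let $\pi^F:\mathcal S^n\to\mathcal S^F$ be the orthogonal projection.

A *completion* of $X\in\mathcal S^F$ is a matrix $Y\in\mathcal S^n$ with $\pi^F(Y)=X$. Every completion satisfies $Y\bullet M=X\bullet M$ for all $M\in\mathcal S^F$. We put $\mathcal S^F_{++}\equiv\mathcal S^F\cap\mathcal S^n_{++}$ and $\mathcal S^{F?}_{++}\equiv\pi^F(\mathcal S^n_{++})$. Both sets are open in $\mathcal S^F$.

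The data are $b\in\Re^m$, $C\in\mathcal S^F$, and linearly independent matrices $A_1,\dots,A_m\in\mathcal S^F$. With $\mathcal A(X)_k\equiv A_k\bullet X$ and $\mathcal A^*(y)\equiv\sum_k y_kA_k$, the primal and dual problems are
$$\min\{C\bullet X:\ \mathcal A(X)=b,\ X=\pi^F(Y)\text{ for some }Y\succeq0\},$$
$$\max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq 0\}.$$
A triple $(X,S,y)$ is *strictly feasible* if it satisfies the linear constraints and $(X,S)\in\mathcal S^{F?}_{++}\times\mathcal S^F_{++}$.

The two facts that we quote are the following.

1. Each $X\in\mathcal S^{F?}_{++}$ has exactly one positive definite completion $\hat X$ with $\hat X^{-1}\in\mathcal S^F$, namely the one of maximum determinant (Grone et al. [5]).
2. If $M\in\mathcal S^F_{++}$, then $\mathrm{chol}(M)\in\mathcal L^F$ (see, for example, [9]).

Thus $V\equiv V(X)\equiv\mathrm{chol}(\hat X^{-1})$ and $L\equiv L(S)\equiv\mathrm{chol}(S)$ belong to $\mathcal L^F$, and
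$$X=\pi^F(V^{-T}V^{-1}),\qquad S=LL^T. \tag{1}$$
The map $L(\cdot)$ is smooth because the Cholesky factorization is. The map $V(\cdot)$ is smooth as well. Indeed, the rows $K_j$ of the equation $\hat XVe_j=V^{-T}e_j$ show that the entries of $Ve_j$ indexed by $K_j$ form the vector $z/\sqrt{z_1}$, where $z\equiv (X_{K_jK_j})^{-1}e_1$.

### 2.2 The partial central path and its neighborhood

For $(X,S)\in\mathcal S^{F?}_{++}\times\mathcal S^F_{++}$, define
$$\mu\equiv\mu(X,S)\equiv\frac{X\bullet S}{n},\qquad \rho\equiv\sqrt\mu,\qquad G\equiv\rho^{-1}V^{-1}L .$$
The matrix $G$ is lower triangular with positive diagonal, and the central path consists of the strictly feasible points with $G=I$. Since (1) gives $X\bullet S=\|V^{-1}L\|_F^2$, we have
$$\|G\|_F^2=n,\qquad \|G-I\|_F^2=2\,(n-\mathrm{tr}(G)). \tag{2}$$

For $\gamma\in[0,1/6]$, Burer's neighborhood is
$$\mathcal N(\gamma)\equiv\{(X,S,y)\text{ strictly feasible}:\ \|G-I\|_F\le\gamma\}. \tag{3}$$
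By (2), a strictly feasible point lies in $\mathcal N(\gamma)$ if and only if
$$\mathrm{tr}(V^{-1}L)\ge\Gamma\rho,\qquad\text{where }\ \Gamma\equiv n-\gamma^2/2. \tag{4}$$
At any such point, (2) and $\|G-I\|\le\gamma$ give
$$\Gamma\le\mathrm{tr}(G)\le n,\qquad \|G\|\le1+\gamma,\qquad\|G^{-1}\|\le(1-\gamma)^{-1}. \tag{5}$$

## 3 Technical Results

We need two lemmas. The first bounds the search direction, and the second bounds the diagonal of $V^{-1}L$ after a step.

### 3.1 Properties of the Newton system

Given $\sigma\in[0,1)$, the *Newton direction* of [2] at $(X,S,y)\in\mathcal N(\gamma)$ is the solution $(\Delta X,\Delta S,\Delta y)\in\mathcal S^F\times\mathcal S^F\times\Re^m$ of
$$\mathcal A(\Delta X)=0,\qquad\mathcal A^*(\Delta y)+\Delta S=0, \tag{6a}$$
$$L'(S)[\Delta S]-\rho\,V'(X)[\Delta X]=\sigma\rho V-L. \tag{6b}$$
This linear system is square, because (6b) is an equation in $\mathcal L^F$ and $\dim\mathcal L^F=\dim\mathcal S^F$.

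Consider any direction satisfying (6a). Put $(X_\alpha,S_\alpha,y_\alpha)\equiv(X,S,y)+\alpha(\Delta X,\Delta S,\Delta y)$ and $\mu_\alpha\equiv X_\alpha\bullet S_\alpha/n$, and define
$$P\equiv-V^{-1}V'(X)[\Delta X],\quad Q\equiv L^{-1}L'(S)[\Delta S],\quad A\equiv P+P^T,\quad B\equiv Q+Q^T. \tag{7}$$
The matrices $P$ and $Q$ are lower triangular, and the directional derivatives of $V^{-1}$ and $L$ are $PV^{-1}$ and $LQ$. Differentiating (1) therefore gives $\Delta X=\pi^F(V^{-T}AV^{-1})$ and $\Delta S=LBL^T$, so that
$$X_\alpha=\pi^F\big(V^{-T}(I+\alpha A)V^{-1}\big),\qquad S_\alpha=L(I+\alpha B)L^T. \tag{8}$$
Multiplied on the left by $\rho^{-1}V^{-1}$, equation (6b) reads
$$P+GQ=\sigma I-G. \tag{9}$$

Since $S_\alpha\in\mathcal S^F$, (8) implies $X_\alpha\bullet S_\alpha=\mu\,(I+\alpha A)\bullet G(I+\alpha B)G^T$. The coefficient of $\alpha^2$ is $\Delta X\bullet\Delta S$, which vanishes by (6a). Expanding the product, we obtain
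$$A\bullet GBG^T=0,\qquad \mu_\alpha=\mu\Big(1+\frac{2\alpha}{n}\,G\bullet W\Big),\quad\text{where }\ W\equiv PG+GQ. \tag{10}$$

**Lemma 3.1** *Let $(X,S,y)\in\mathcal N(\gamma)$. For any direction satisfying (6a), the quantity $h\equiv(\|A\|_F^2+\|GBG^T\|_F^2)^{1/2}$ satisfies*
$$\sqrt2\,\|P\|_F\le h\le\frac{2(1+\gamma)}{1-\sqrt2\,\gamma}\,\|P+GQ\|_F. \tag{11}$$
*In particular, the system (6) has a unique solution.*

**Proof.** As $P$ is triangular, $\|A\|_F^2=2\|P\|_F^2+2\sum_jP_{jj}^2$, which gives the first inequality. Next, $A+GBG^T$ is the sum of the matrix
$$P+GQG^T=(P+GQ)G^T-P(G-I)^T$$
and its transpose. The orthogonality in (10), together with (3) and (5), then yields
$$h=\|A+GBG^T\|_F\le2(1+\gamma)\|P+GQ\|_F+2\gamma\|P\|_F .$$
The last term is at most $\sqrt2\,\gamma h$, and the second inequality follows.

A solution of the homogeneous version of (6) has $P+GQ=0$, and hence $A=B=0$. Then $\Delta X=\Delta S=0$ by (8), and $\Delta y=0$ by the independence of the $A_k$. The square system (6) is therefore nonsingular. ∎

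### 3.2 The diagonal of the central path map

The next lemma rests on the classical description of a Cholesky pivot as an extreme value of a quadratic form. Chordality allows us to evaluate that form with any completion.

**Lemma 3.2** *Let $V$ and $L$ be as in (1). Suppose that $X_+,S_+\in\mathcal S^F$ satisfy*
$$X_+=\pi^F(V^{-T}MV^{-1}),\qquad S_+=LNL^T$$
*for some $M,N\in\mathcal S^n_{++}$, and let $V_+\equiv V(X_+)$ and $L_+\equiv L(S_+)$. Then, for every $j$,*
$$[V_+^{-1}L_+]_{jj}\ \ge\ [V^{-1}L]_{jj}\Big(2-\tfrac12\,[M^{-1}+N^{-1}]_{jj}\Big). \tag{12}$$

**Proof.** The vector $v\equiv V_+e_j$ is supported on $K_j$, so $vv^T\in\mathcal S^F$. Hence $v^TYv=X_+\bullet vv^T$ has the same value for every completion $Y$ of $X_+$. The completion $Y=V_+^{-T}V_+^{-1}$ shows that this value is $1$. The completion $Y=V^{-T}MV^{-1}$ then shows that $u\equiv V^{-1}V_+e_j$ satisfies $u^TMu=1$. Likewise, $w\equiv L^TL_+^{-T}e_j$ satisfies $w^TNw=e_j^TL_+^{-1}S_+L_+^{-T}e_j=1$. By the Cauchy–Schwarz inequality,
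$$u_j^2\le(u^TMu)(e_j^TM^{-1}e_j)=[M^{-1}]_{jj},\qquad\text{and similarly}\qquad w_j^2\le[N^{-1}]_{jj}.$$
By triangularity, $u_j=[V_+]_{jj}/V_{jj}>0$ and $w_j=L_{jj}/[L_+]_{jj}>0$. Therefore
$$\frac{[V_+^{-1}L_+]_{jj}}{[V^{-1}L]_{jj}}=\frac1{u_jw_j}\ \ge\ 2-u_jw_j\ \ge\ 2-\frac{u_j^2+w_j^2}{2},$$
and (12) follows. ∎

## 4 The Partial Primal-Dual Algorithm

With a constant step-size, Burer's algorithm is the following.

**Algorithm SDP:**

The input is a tolerance $\varepsilon>0$, parameters $\gamma$ and $\sigma$, a step-size $\alpha$, and a point $(X^0,S^0,y^0)\in\mathcal N(\gamma)$.

**For** $k=0,1,\dots$, **while** $X^k\bullet S^k>\varepsilon$:

1. Solve (6) at $(X,S,y)=(X^k,S^k,y^k)$.
2. Take $(X_\alpha,S_\alpha,y_\alpha)$ as the next iterate $(X^{k+1},S^{k+1},y^{k+1})$.

**End**

Throughout this section, $\gamma>0$, $\delta>0$, and $\tau\in(0,1)$ are constants. We set $\sigma\equiv1-\delta/\sqrt n$ and $\kappa\equiv1-2\gamma-\gamma^2$, and we assume
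$$\gamma\le1/6,\qquad 0<\kappa\le1/\sqrt2, \tag{13}$$
$$2(1+\gamma)(\gamma^2+\delta^2)^{1/2}\le(1-\sqrt2\,\gamma)\,\kappa\,\tau, \tag{14}$$
$$\delta\sqrt n\ge\tau\gamma(1+\gamma),\qquad\sigma>\tau. \tag{15}$$

Every choice of constants allowed in Theorem 4.9 of [2] satisfies these assumptions. Conditions (13), (14), and the first part of (15) are (36), (37), and (39) of [2], and they force $\gamma$ and $\delta$ to be positive. Condition (40) of [2] is $\sigma\ge\tau\theta$, where
$$\theta\equiv1+\frac{\gamma(1+\gamma)}{2n}>1,$$
so it implies $\sigma>\tau$. Condition (41) of [2] is not needed.

In the next three propositions, $(X,S,y)\in\mathcal N(\gamma)$, and the notation of Section 3.1 refers to the Newton direction at this point. By (9),
$$W=\sigma I-G+P(G-I). \tag{16}$$

**Proposition 4.1** *We have $\|P\|_F\le\tau/2$ and $\|A\|_F^2+\|B\|_F^2\le\tau^2$.*

**Proof.** Since $(1-\sigma)^2n=\delta^2$ and $\mathrm{tr}(G)\le n$,
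$$\|G-\sigma I\|_F^2=\|G-I\|_F^2+2(1-\sigma)(\mathrm{tr}(G)-n)+\delta^2\le\gamma^2+\delta^2 .$$
Thus (9), (11), and (14) give $\sqrt2\,\|P\|_F\le h\le\kappa\tau$, and the first claim follows from $\kappa\le1/\sqrt2$. By (5), $\|GBG^T\|_F\ge(1-\gamma)^2\|B\|_F\ge\kappa\|B\|_F$. As $\kappa<1$, we conclude that $\kappa^2(\|A\|_F^2+\|B\|_F^2)\le h^2\le\kappa^2\tau^2$. ∎

**Proposition 4.2** *For $0\le\alpha\le1$, the point $(X_\alpha,S_\alpha,y_\alpha)$ is strictly feasible and $\mu_\alpha\le(1-\alpha\delta/\sqrt n)\,\mu$.*

**Proof.** By Proposition 4.1, $I+\alpha A$ and $I+\alpha B$ are positive definite, so strict feasibility follows from (6a) and (8). Using (16), (2), (5), Proposition 4.1, and (15), we find
$$G\bullet W=\sigma\,\mathrm{tr}(G)-n+P^TG\bullet(G-I)\ \le\ -\delta\sqrt n+\tfrac12\tau(1+\gamma)\gamma\ \le\ -\tfrac12\delta\sqrt n .$$
Substituting this into (10) bounds $\mu_\alpha$ as claimed. ∎

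It remains to keep the new point in the neighborhood. Define
$$\bar\alpha\equiv\frac{\gamma^2(\sigma-\tau)(1-\tau)}{\tau^2(1+\gamma)}. \tag{17}$$
Since $\tau<\sigma<1$ and (14) implies $\gamma\le\tau$, we have $0<\bar\alpha<1$.

**Proposition 4.3** *For $0\le\alpha\le\bar\alpha$, we have $(X_\alpha,S_\alpha,y_\alpha)\in\mathcal N(\gamma)$.*

**Proof.** Let $T\equiv\mathrm{tr}(V(X_\alpha)^{-1}L(S_\alpha))$ and $\rho_\alpha\equiv\sqrt{\mu_\alpha}$. By (4) and Proposition 4.2, it suffices to show that $T\ge\Gamma\rho_\alpha$.

We first bound $T$ from below. The eigenvalues of $\alpha A$ lie in $[-\tau,\tau]$, and $(1+t)^{-1}=1-t+t^2/(1+t)$. Hence
$$(I+\alpha A)^{-1}\preceq I-\alpha A+\frac{\alpha^2}{1-\tau}A^2,$$
and the same holds for $B$. In view of (8), Lemma 3.2 applies with $M=I+\alpha A$ and $N=I+\alpha B$. Summing (12) over $j$ gives
$$
\begin{aligned}
\frac T\rho\ &\ge\ \sum_{j=1}^nG_{jj}\Big(1+\alpha(P_{jj}+Q_{jj})-\frac{\alpha^2\,[A^2+B^2]_{jj}}{2(1-\tau)}\Big)\\
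&\ge\ \mathrm{tr}(G+\alpha W)-\frac{\alpha^2\tau^2(1+\gamma)}{2(1-\tau)} .
\end{aligned}\tag{18}
$$
The second line uses $W_{jj}=G_{jj}(P_{jj}+Q_{jj})$, the bound $G_{jj}\le1+\gamma$, and the fact that the nonnegative numbers $[A^2+B^2]_{jj}$ sum to $\|A\|_F^2+\|B\|_F^2\le\tau^2$.

Next, (10), (2), and the inequality $\sqrt{1+2t}\le1+t$ give
$$\frac{\rho_\alpha}{\rho}\le1+\frac\alpha n\,G\bullet W=\frac1n\,G\bullet(G+\alpha W). \tag{19}$$

To compare (18) with $\Gamma$ times (19), let $Z\equiv I-(\Gamma/n)\,G$. From $\|G\|_F^2=n$ and $\Gamma\le\mathrm{tr}(G)\le n$ we obtain
$$Z\bullet G\ge0,\qquad Z\bullet I\ge n-\Gamma=\frac{\gamma^2}2,\qquad\|Z\|_F^2\le n-\frac{\Gamma^2}n\le2(n-\Gamma)=\gamma^2 .$$
By (16), $G+\alpha W=(1-\alpha)G+\alpha\sigma I+\alpha P(G-I)$, and $\|P(G-I)\|_F\le\tau\gamma/2$ by Proposition 4.1. It follows that $Z\bullet(G+\alpha W)\ge\alpha\gamma^2(\sigma-\tau)/2$. Combining this with (18) and (19), we conclude that
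$$\frac{T-\Gamma\rho_\alpha}{\rho}\ \ge\ Z\bullet(G+\alpha W)-\frac{\alpha^2\tau^2(1+\gamma)}{2(1-\tau)}\ \ge\ \frac\alpha2\Big(\gamma^2(\sigma-\tau)-\alpha\,\frac{\tau^2(1+\gamma)}{1-\tau}\Big).$$
The last expression is nonnegative for $0\le\alpha\le\bar\alpha$. ∎

**Theorem 4.4** *Let $n\ge1$, and let $\gamma>0$, $\delta>0$, and $\tau\in(0,1)$ satisfy (13)–(15). Run Algorithm SDP from $(X^0,S^0,y^0)\in\mathcal N(\gamma)$ with $\sigma=1-\delta/\sqrt n$ and any step-size $\alpha\in[0,\bar\alpha]$. Then every iterate is well defined and satisfies*

*(a) $(X^k,S^k,y^k)\in\mathcal N(\gamma)$;*

*(b) $\mu(X^k,S^k)\le(1-\alpha\delta/\sqrt n)^k\,\mu(X^0,S^0)$.*

*If $\alpha>0$ and $0<\varepsilon<X^0\bullet S^0$, the algorithm stops after at most*
$$\Big\lceil\frac{\sqrt n}{\alpha\delta}\,\log\frac{X^0\bullet S^0}{\varepsilon}\Big\rceil \tag{20}$$
*iterations. In particular, the following hold, with implied constants depending only on $\gamma$, $\delta$, and $\tau$.*

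*(c) If $\sigma\ge\tau\theta$, then Burer's step-size*
$$\alpha_B\equiv\frac{\gamma^2(\sigma-\tau\theta)(1-\tau)}{2\sqrt2\,\tau^2(1+\gamma)\sqrt n}$$
*lies in $[0,\bar\alpha]$. Whenever it is nonzero, it gives termination in $\mathcal O(n\log(X^0\bullet S^0/\varepsilon))$ iterations.*

*(d) The step-size $\bar\alpha$ gives termination in $\mathcal O(\sqrt n\log(X^0\bullet S^0/\varepsilon))$ iterations.*

**Proof.** Lemma 3.1 and Propositions 4.2 and 4.3 show by induction that the iterates exist and satisfy (a) and (b). The bound (20) follows from (b) and $1-t\le e^{-t}$.

If $\sigma\ge\tau\theta$, then $0\le\alpha_B\le\bar\alpha/\sqrt{8n}$, because $\theta>1$. For fixed $\gamma$, $\delta$, and $\tau$, both $\sigma-\tau\theta$ and $\sigma-\tau$ increase with $n$. Each is therefore bounded away from zero on the set of $n$ where it is positive. Thus $1/\alpha_B=\mathcal O(\sqrt n)$ and $1/\bar\alpha=\mathcal O(1)$, and (20) yields (c) and (d). ∎

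Parts (a)–(c) contain Theorem 4.9 of [2]. That statement formally admits $\varepsilon=0$, for which its iteration bound is infinite. It also admits $\sigma=\tau\theta$, for which $\alpha_B=0$ and the iterates do not move, so that no termination claim can hold. Parts (a) and (b) remain valid in both cases.

## 5 Concluding Remarks

Burer's neighborhood depends only on the duality gap and the diagonal entries of two Cholesky factors. This is why the entrywise estimate of Lemma 3.2 suffices, and why the off-diagonal entries of the new factors never have to be estimated.

Section 6 of [2] asks whether a wider neighborhood could improve the iteration bound. Theorem 4.4(d) shows that the order $\sqrt n$ is already attained in the original one. For example, Burer's constants $(\gamma,\delta,\tau)=(0.138,\,0.138,\,0.79)$ satisfy (13)–(15) and give $\bar\alpha>1/2500$ for every $n$. This step-size is too small for practical use. Our analysis concerns only the feasible short-step method, and does not cover the infeasible long-step implementation tested in [2].
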